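# Tracking Time-varying Half-planes: A Short Proof of the Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bounds of Kuh, Petsche and Rivest for tracking a half-plane that drifts by at most $\gamma$ per iteration. Any conservative tracker can be forced to a mistake rate above $\sqrt{2\gamma/\pi}-2\gamma/\pi$. The COVER algorithm has mistake rate at most $\sqrt{\pi\gamma/2}+\frac52\gamma$ against every adversary, slightly less than the original bound. Each bound is obtained by summing an inequality about a single iteration. No Markov chain is solved and no worst-case adversary has to be identified.

## 1 INTRODUCTION

The aim of this note is to prove, briefly and completely, the main result of Kuh, Petsche and Rivest (1991), hereafter KPR. In their model a tracker predicts the labels of random points while an adversary slowly rotates the half-plane that labels them. Their Theorems 1 and 2 give a lower bound $l(\gamma)$ on the worst-case mistake rate of any conservative tracker and an upper bound $u(\gamma)$ on that of an algorithm called COVER, where

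$$l(\gamma)=\sqrt{2\gamma/\pi}-2\gamma/\pi,\qquad u(\gamma)=\sqrt{\pi\gamma/2}+\gamma\bigl(2+\sqrt{1/e}\bigr).$$

KPR reduce the problem to a greedy adversary, discretize it with $\gamma=1/K$, solve for the equilibria of two Markov chains, and estimate the solutions. Their paper omits both the proof of the reduction and the calculations. We need none of these steps. The reduction is replaced by the triangle inequality, and the two chains by one Gaussian integral.

That integral alone gives both bounds when every update moves the hypothesis toward the target, as in KPR's chains. COVER can in fact turn the wrong way when its error exceeds $1/2$, and we account for this by adding a piecewise quadratic term. Our proof thus applies to their exact update rule under the uniform distribution, which is the case they analyze. KPR also assert the bounds for arbitrary distributions. We prove them for every distribution without atoms, with the size of a rotation measured by probability. Section 4 shows that the assertion is false without these two qualifications.

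The closest earlier work is KPR and its predecessor (Kuh *et al.*, 1990), and we know of no other proof of these bounds. Helmbold and Long (1991), Long (1999), Hanneke *et al.* (2015) and Ma *et al.* (2026) treat more general classes, but they use memory-based trackers and bound the error up to constant or logarithmic factors. Summing a one-step inequality is the standard drift method (Meyn and Tweedie, 1993), and Herbster and Warmuth (2001) and Crammer *et al.* (2010) use arguments of this kind for tracking. Our quadratic term plays the part of the inner product of hypothesis and target in perceptron analyses. Our Gaussian integral is a rescaled Mills ratio. It is suggested by the continuous-time analogue of COVER's error, which is the Rayleigh process of Evans *et al.* (2006). What we add is a choice of potentials that works in discrete time for every $\gamma$.

## 2 DEFINITIONS

Instances $x_1,x_2,\dots$ are drawn independently from a distribution $P_X$ on the unit circle that has no atoms. A concept in $\mathsf{HS}_2$ is given by a vector $w\ne0$ and assigns label 1 to $x$ exactly when $w\cdot x\ge0$. The distance $d(c,c')$ is the probability that $c$ and $c'$ disagree.

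Fix $0<\gamma\le1$, an initial concept $c_0$ and an initial hypothesis $\hat c_0$. At iteration $t$ the adversary picks $c_t$ with $d(c_t,c_{t-1})\le\gamma$. As in KPR, it may react to the earlier iterations, but it does not see $x_t$. The set of admissible concept sequences is $C_\gamma$. The tracker predicts $\hat c_{t-1}(x_t)$, learns $c_t(x_t)$, and chooses $\hat c_t\in\mathsf{HS}_2$. It is *conservative* if $\hat c_t=\hat c_{t-1}$ after every correct prediction.

Let $M_t$ be the indicator of a mistake at iteration $t$. The *mistake rate* is $\mu=\liminf_n\frac1n\sum_{t=1}^nM_t$. The errors before and after the update are

$$\varepsilon_t=d(\hat c_{t-1},c_t),\qquad r_t=d(\hat c_t,c_t).$$

Given the earlier iterations and $c_t$, a mistake has probability $\varepsilon_t$.

COVER is the conservative tracker that answers a mistake by moving its boundary onto $x_t$. Two half-planes have this boundary, and COVER takes the one nearer to $\hat c_{t-1}$ in the distance $d$. When $P_X$ is uniform, $d$ is proportional to the angle between normal vectors, so this is almost surely KPR's rule

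$$\hat w_t=\hat w_{t-1}-(x_t\cdot\hat w_{t-1})x_t. \tag{1}$$

## 3 ANALYSIS

We use three elementary facts.

**Averaging.** For a bounded function $F$ on $[0,1]$, called a *potential*, put

$$Y_t=M_t+F(r_t)-F(r_{t-1}).$$

If the mean of $Y_t$ given the earlier iterations is always at most $b$, then $\mu\le b$ almost surely. If it is always at least $b$, then $\mu\ge b$ almost surely. Indeed, the terms in $F$ telescope, and the averages of a bounded martingale difference sequence tend to zero almost surely (Azuma, 1967). It suffices to bound the mean of $Y_t$ when $c_t$ is also given.

**Half-turns.** When a concept is rotated through a half-turn, almost every instance changes label exactly once. Distances therefore add along a half-turn. Since there are no atoms, the distance from the starting position passes continuously from 0 to 1.

**A Gaussian integral.** For $z\ge0$ let

$$g(z)=\int_0^\infty e^{-zy-\gamma y^2/2}\,dy .$$

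Differentiating under the integral and using $\int_0^\infty(z+\gamma y)e^{-zy-\gamma y^2/2}\,dy=1$ gives

$$g(0)=\sqrt{\pi/(2\gamma)},\qquad zg(z)=1+\gamma g'(z),\qquad -1/\gamma\le g'(z)\le0. \tag{2}$$

In Sections 3.1 and 3.2, $\mathbb E$ is the mean given the earlier iterations and $c_t$, and we write $\varepsilon$ for $\varepsilon_t$.

### 3.1 LOWER BOUND

Let the adversary rotate the concept away from the hypothesis so that $\varepsilon=\min(z+\gamma,1)$, where $z=r_{t-1}$. Splitting the integral for $g(z)$ at $y=1$ gives

$$g(z)\ge e^{-z-\gamma/2}\bigl(1+g(z+\gamma)\bigr)\ge(1-\varepsilon)\bigl(1+g(\varepsilon)\bigr).$$

The second inequality is trivial if $\varepsilon=1$, and otherwise follows from $e^{-\varepsilon}\ge1-\varepsilon$. A conservative tracker has $r_t=\varepsilon$ unless it makes a mistake, so

$$\mathbb E\,g(r_t)\le(1-\varepsilon)g(\varepsilon)+\varepsilon g(0).$$

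Subtracting, we get $\varepsilon(1+g(0))+g(r_{t-1})-\mathbb E\,g(r_t)\ge1$. Averaging with $F=-g/(1+g(0))$ gives $\mu\ge1/(1+g(0))$, which exceeds $g(0)^{-1}-g(0)^{-2}=l(\gamma)$. Nothing was assumed about the update after a mistake, so we have proved:

**Theorem 1.** *For $\mathsf{HS}_2$ and any conservative tracker, even one with complete side information, the adversary can generate a sequence in $C_\gamma$ on which, almost surely,*

$$\mu\ge\frac1{1+\sqrt{\pi/(2\gamma)}}>l(\gamma).$$

### 3.2 UPPER BOUND

We first describe one step of COVER. Rotate $c_t$ through a half-turn that passes through $\hat c_{t-1}$. Let $c'$ be the position whose boundary contains $x_t$, and let $V=d(c_t,c')$. Then $V$ is the probability swept out before $x_t$ is reached, so it is uniform on $[0,1]$. Apart from null events, a mistake occurs exactly when $V<\varepsilon$. In that case $c'$ is at distance $\varepsilon-V$ from the hypothesis. COVER takes $c'$ if this is less than $1/2$, and the opposite half-plane otherwise. Thus

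$$r_t=\begin{cases}\min(\varepsilon,V)&\text{if }V>\varepsilon-\frac12,\\[2pt] 1-V&\text{if }V<\varepsilon-\frac12.\end{cases} \tag{3}$$

We call the second case a *wrong turn*.

Whatever the adversary does, $r_{t-1}\ge\varepsilon-\gamma$ by the triangle inequality. To prove $\mu\le b$ it is therefore enough to find a nondecreasing $F$ on $[-\gamma,1]$ such that

$$\varepsilon+\Delta F\le b\quad\text{for all }\varepsilon\in[0,1],\qquad\text{where }\Delta F=\mathbb E\,F(r_t)-F(\varepsilon-\gamma). \tag{4}$$

The adversary plays no further part. The potentials in this subsection are zero for negative arguments.

#### 3.2.1 The main term

Let $G(z)=\int_0^z g$. By (2),

$$\begin{aligned}
G(\varepsilon)-\mathbb E\,G(\min(\varepsilon,V))&=\int_0^\varepsilon zg(z)\,dz=\varepsilon+\gamma g(\varepsilon)-\gamma g(0),\\
G(\varepsilon)-G(\varepsilon-\gamma)&\le\int_0^\gamma\bigl(g(\varepsilon)+y/\gamma\bigr)\,dy=\gamma g(\varepsilon)+\gamma/2 .
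\end{aligned}$$

Subtracting the first line from the second gives

$$\varepsilon+\mathbb E\,G(\min(\varepsilon,V))-G(\varepsilon-\gamma)\le\sqrt{\pi\gamma/2}+\gamma/2. \tag{5}$$

If there are no wrong turns, as in KPR's chain, this is already (4) with $b<u(\gamma)$, and the proof is finished.

#### 3.2.2 Wrong turns

Put $s=\sqrt\gamma$ and $\beta=\frac54s+\frac52s^2$. We prove (4) with $b=\sqrt{\pi\gamma/2}+\frac52\gamma$. Since $b>\beta$ and $\mu\le1$, we may assume $\beta<1$. Then $\gamma<1/5$ and $s<0.45$.

Define

$$H(z)=\begin{cases}z^2&0\le z\le\frac12,\\[2pt] \frac12-(1-z)^2&\frac12\le z\le1.\end{cases}$$

This function satisfies the exact identity

$$H(\varepsilon)-\mathbb E\,H(r_t)=\tfrac23\min\bigl(\varepsilon,\tfrac12\bigr)^3. \tag{6}$$

For $\varepsilon\le\frac12$, the left side is $\int_0^\varepsilon(\varepsilon^2-y^2)\,dy$. For $\varepsilon=\frac12+h$ with $h\ge0$, by (3) it is $\varepsilon H(\varepsilon)-\int_h^\varepsilon H-\int_{1-h}^1H$. This is constant in $h$, because its derivative is $2(\frac14-h^2)+h^2-(\frac12-h^2)=0$. That proves (6).

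Now truncate $G$ to $G_*(z)=G(\min(z,\frac12-\gamma))$, and take

$$F=G_*+\kappa H,\qquad\kappa=\frac{1-\beta}{\frac1{12}-\gamma^2}>0 .$$

We have $2\kappa\gamma\le1$ and $\kappa(\frac43s-s^2)\le2$, since expanding shows that

$$\begin{aligned}
(1-12s^4)(1-2\kappa s^2)&=(1-3s)^2(1+6s)+3s^2(1-4s)^2\ge0,\\
(1-12s^4)\bigl(2-\kappa(\tfrac43s-s^2)\bigr)&=2(1-4s)^2+s^3(25-54s)\ge0 .
\end{aligned}$$

*Suppose $\varepsilon\le\frac12$.* No wrong turn is possible, and $\Delta G_*\le\Delta G$ because $G_*\le G$ with equality at $\varepsilon-\gamma$. If $\varepsilon\ge\gamma$, then (6) gives

$$\Delta H=2\gamma\varepsilon-\gamma^2-\tfrac23\varepsilon^3\le\gamma\bigl(\tfrac43s-s^2\bigr),$$

the maximum being at $\varepsilon=s$. If $\varepsilon<\gamma$, then $\Delta H\le\gamma^2$, which obeys the same bound since $s<\frac23$. Hence $\kappa\Delta H\le2\gamma$, and adding (5) gives (4).

*Suppose $\varepsilon>\frac12$.* Then $G_*(\varepsilon-\gamma)$ is the maximum of $G_*$, so $\Delta G_*\le0$. From (6) and $H'(z)\le2(1-z)$ we get $\Delta H\le2\gamma(1-\varepsilon)+\gamma^2-\frac1{12}$. Hence

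$$\varepsilon+\Delta F\le\varepsilon+2\kappa\gamma(1-\varepsilon)-(1-\beta)\le\beta<b.$$

Thus (4) holds in both cases. Since $\frac52<2+\sqrt{1/e}$, we have proved:

**Theorem 2.** *For $\mathsf{HS}_2$ and every concept sequence in $C_\gamma$, whether fixed in advance or chosen adaptively, the mistake rate of COVER almost surely satisfies*

$$\mu\le\sqrt{\pi\gamma/2}+\tfrac52\gamma<u(\gamma).$$

### 3.3 BENIGN ADVERSARY

The main result is now proved. As a by-product, $H$ gives the rate $\gamma^{2/3}$ of KPR's third theorem. Their benign adversary rotates the concept a distance $\gamma$ in a direction chosen by a fair coin. Then $\varepsilon_t$ is the distance from $r_{t-1}\pm\gamma$ to the nearest even integer, so here we extend potentials from $[0,1]$ to even functions of period 2. Means now include the coin toss, and we assume $\gamma\le\frac14$.

For COVER, put $b=(12\gamma^2)^{1/3}$. Since $H'$ is 2-Lipschitz, the adversary's move raises $H$ by at most $\gamma^2=b^3/12$ on average. By (6), given $\varepsilon_t$, the update lowers it on average by at least $\varepsilon_t^3/12\ge(3b^2\varepsilon_t-2b^3)/12$. The mean change in $H$ is therefore at most $\frac14b^2(b-\mathbb E\,\varepsilon_t)$. Averaging with $F=4H/b^2$ gives $\mu\le b$.

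For any conservative tracker, put $L=(16\gamma^2)^{1/3}\le1$ and $F(z)=H(\min(z/L,1))$ on $[0,1]$. Since $0\le F\le\frac12$,

$$Y_t\ge\tfrac12M_t+F(\varepsilon_t)-F(r_{t-1}).$$

If $r_{t-1}+\gamma\le L/2$, the last difference has mean $\gamma^2/L^2=L/16$. Otherwise its mean is at least $-L/16$, because $F'$ is $(2/L^2)$-Lipschitz. In that case $\varepsilon_t\ge L/2$ for at least one outcome of the coin, so $\frac12\mathbb E\,M_t\ge L/8$. Either way $\mathbb E\,Y_t\ge L/16$, and we obtain:

**Theorem 3.** *For $\mathsf{HS}_2$, $\gamma\le\frac14$ and the benign adversary, every conservative tracker has $\mu\ge(\gamma/16)^{2/3}$ and COVER has $\mu\le(12\gamma^2)^{1/3}$, almost surely.*

## 4 EXAMPLES

Two examples show why the conventions of Section 2 are needed when $P_X$ is not uniform.

### 4.1 ATOMS

Let $P_X$ be concentrated at one point $x$, and let $\gamma<1$. The label of $x$ can never change, so a conservative tracker need make only one mistake. The lower bound therefore fails. If the label is 0 and is initially mispredicted, rule (1) makes $\hat w\cdot x=0$ and predicts 1 forever. So the upper bound also fails for small $\gamma$.

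### 4.2 ROTATIONS MEASURED BY ANGLE

Let $x=(\cos\theta,\sin\theta)$ with $\theta$ uniform on $[-\pi/8,\pi/8]$. Keep the concept fixed at $w=(0,1)$, which assigns label 1 when $\theta\ge0$. For $|\phi|\le\pi/8$, the hypothesis $n_\phi=(\sin\phi,-\cos\phi)$ assigns label 1 when $\theta\le\phi$. It is correct only between 0 and $\phi$, so its error is at least $1/2$.

Rule (1) sends $n_\phi$ to $\cos(\theta-\phi)\,n_\theta$, a positive multiple of another such hypothesis. Started at $n_0$, it therefore has $\mu\ge1/2$ although the concept never moves. Thus KPR's reduction to the uniform distribution requires the nearer half-plane to be chosen by $d$, a choice that in general uses knowledge of $P_X$.

## 5 CONCLUSIONS

Both of KPR's bounds come from the one function $g$. Used as a potential, it gives the lower bound $1/(1+g(0))$. Its integral gives the upper bound $\gamma g(0)+\gamma/2$, to which wrong turns add at most $2\gamma$. Since only one iteration is examined, the argument holds for every drift rate, every initial hypothesis and adaptive adversaries. We have not tried to optimize the coefficient $\frac52$ or the constants in Theorem 3.
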